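# THE THRESHOLD RADIUS FOR CONVERGENCE OF THE TRUST REGION AFFINE INTERIOR POINT ALGORITHM IN NONCONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider the trust region affine scaling algorithm with radius $\delta\in(0,1)$, applied to an arbitrary quadratic cost on a bounded polyhedron that has a strictly feasible point. If $\delta<3\sqrt2/5\approx0.8485$, the iterates converge to a point satisfying the first-order and weak second-order optimality conditions, and the dual estimates converge to the analytic center of the set of multipliers. No convexity, nondegeneracy or isolation hypothesis is needed. The constant cannot be increased: for each $\delta\in(3\sqrt2/5,1)$ there are a box constrained problem in three variables and a starting point for which the iterates do not converge. For every $\delta<1$, the limit is a stationary point whenever it exists. For steps limited to a fraction of the distance to the boundary, the threshold is $3/5$. The threshold values themselves are left open.*

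**Keywords:** Affine scaling, trust region, nonconvex quadratic programming, degeneracy, convergence of iterates.

## 1. INTRODUCTION

The affine scaling method of Dikin [3] replaces the nonnegativity constraints by an ellipsoid centered at the current point, and moves to a minimizer of the cost on this ellipsoid. Its convergence is hard to establish when the problem is degenerate.

For linear programs, Tseng and Luo [13] showed that the iterates converge without any nondegeneracy hypothesis. Tsuchiya [14] introduced a local Karmarkar potential function in order to prove that the limit is optimal. Tsuchiya and Muramatsu [15] obtained primal and dual convergence for steps going at most two thirds of the way to the boundary. Hall and Vanderbei [4] showed that the dual estimates may oscillate for longer steps, and Mascarenhas [5] showed that the limit may fail to be optimal for steps very close to the boundary.

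For convex quadratic programs, the trust region form of the method was analyzed by Ye and Tse [18]. Sun [10] removed the nondegeneracy hypothesis for a small radius depending on the data. Monteiro and Tsuchiya [6] did so for a radius independent of the data, by means of the local potential function. Monteiro and Wang [7] proved convergence of the iterates for a class of convex or concave costs, and stationarity of the limit under primal nondegeneracy.

Less is known for indefinite costs, which were studied by Ye [17] and by Bonnans and Bouhtou [1]. The main theorem of [1] gives convergence of the iterates under a uniqueness hypothesis (H1) on each face, and stationarity of the limit if a primal nondegeneracy hypothesis (H2) also holds. The closest later result that we know is due to Tseng [12]. He proved that the cost converges Q-linearly without such hypotheses. He also proved convergence of the iterates to a point satisfying first-order and weak second-order conditions, provided that the constraints form a box and that the Hessian has a rank dominance property.

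This paper treats arbitrary quadratic costs on bounded polyhedra with a strictly feasible point. We show that (H1), (H2), the box structure and rank dominance can all be dropped when the radius is less than
$$\delta_*:=\frac{3\sqrt2}{5},$$
and that convergence can fail for every radius in $(\delta_*,1)$. We also show that (H2) is superfluous for the stationarity of the limit, for every radius in $(0,1)$. We do not decide whether the iterates converge when $\delta=\delta_*$.

From earlier work we take Tseng's linear rate, the use of uniformly bounded weighted projections as in [13, 16], and Tsuchiya's potential function. There are two new ingredients. The first is a dichotomy: the ratio of a variable to the remaining decrease of the cost either stays bounded or grows geometrically. This reduces the asymptotic analysis to a bilinear problem, up to summable errors. The second is a sharp estimate of the potential function for this bilinear problem.

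Section 2 contains the main theorem and the convergence proofs. Section 3 deals with variable radii, possibly larger than one. Section 4 constructs the oscillating sequences.

## 2. THE BASIC ALGORITHM AND ITS CONVERGENCE

Let $f(x):=c^tx+\frac12x^tQx$, where $Q$ is any symmetric $n\times n$ matrix. The problem is
$$\min f(x);\quad Ax=b;\quad x\ge0.\tag{P}$$
Throughout, its feasible set $F$ is bounded and $\mathring F:=\{x\in F;\ x>0\}$ is nonempty. We write $\mathcal N(A)$ for the null space of $A$, $\mathcal R(A^t)$ for the range of $A^t$, and $e$ for a vector of ones. Given $x^k>0$, set
$$X_k:=\operatorname{diag}(x^k),\qquad\langle u,v\rangle_k:=u^tX_k^{-2}v,\qquad\|u\|_k:=\langle u,u\rangle_k^{1/2}.$$

**Algorithm 1**

0) Take $x^0\in\mathring F$ and $\delta\in(0,1)$; $k\leftarrow0$.

1) Let $x^{k+1}$ be any global solution of
$$\min f(x);\quad Ax=b;\quad\|x-x^k\|_k\le\delta.\tag{SP}$$
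Let $\lambda^{k+1}$ and $\nu_k$ be its multipliers (Lemma 2.1), and define the dual estimate $\mu^{k+1}:=\nabla f(x^{k+1})+A^t\lambda^{k+1}$.

2) If $\nu_k=0$, stop. Otherwise $k\leftarrow k+1$ and return to 1).

If the algorithm stops, then $x^{k+1}$ minimizes $f$ on $\{x;\ Ax=b\}$, hence solves (P). We therefore study infinite sequences only.

A point $\bar x\in F$ is *stationary* if there is a multiplier $\bar\mu$ such that
$$\bar\mu-\nabla f(\bar x)\in\mathcal R(A^t),\qquad\bar\mu\ge0,\qquad\bar x^t\bar\mu=0.\tag{2.1}$$
The *analytic center* of the set of these multipliers is the one that maximizes the product of the components that do not vanish identically on the set. With $I(x):=\{i;\ x_i=0\}$, the *weak second-order condition* is
$$d^tQd\ge0\quad\text{for all }d\in\mathcal N(A)\text{ such that }d_{I(\bar x)}=0.\tag{2.2}$$

For comparison we recall the hypotheses of [1].

**(H1)** For each index set $I$, at most one point of $F$ minimizes $f$ on $\{x;\ Ax=b,\ x_I=0\}$.

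**(H2)** At each limit point of $\{x^k\}$, the gradients of the active constraints are linearly independent.

**THEOREM 2.1:** *In* (i) *and* (ii), *let $\{x^k\}$ be an infinite sequence generated by Algorithm 1.*

(i) *If $\delta<\delta_*$, then $(x^k,\mu^k)$ converges to a pair $(\bar x,\bar\mu)$ satisfying* (2.1) *and* (2.2). *Moreover, $\bar\mu$ is the analytic center of the set of multipliers at $\bar x$.*

(ii) *Let $\delta\in(0,1)$ be arbitrary. If $\{x^k\}$ converges, as it does under* (H1), *then its limit is stationary and satisfies* (2.2).

(iii) *For every $\delta\in(\delta_*,1)$ there are a quadratic problem on a three-dimensional box and a starting point for which each subproblem has a unique solution,* (H2) *holds, and $\{x^k\}$ has exactly two limit points.*

Part (iii) is proved in section 4. For the other parts we start from two known lemmas. The first is [1, Lemma 2.1]; see also [8].

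**LEMMA 2.1:** *A feasible point $x^{k+1}$ of* (SP) *is a global solution if and only if there are $\lambda^{k+1}$ and $\nu_k\ge0$ such that $\nu_k(\|x^{k+1}-x^k\|_k-\delta)=0$ and*
$$\nabla f(x^{k+1})+A^t\lambda^{k+1}+\nu_kX_k^{-2}(x^{k+1}-x^k)=0,\tag{2.3}$$
$$d^tQd+\nu_k\|d\|_k^2\ge0\quad\text{for all }d\in\mathcal N(A).\tag{2.4}$$

**LEMMA 2.2:** (i) *Let $\mathcal S$ be an affine subspace of $\mathbb R^N$ and $I$ an index set with $\inf_{z\in\mathcal S}\|z_I\|=0$. Then $\mathcal S':=\{z\in\mathcal S;\ z_I=0\}$ is nonempty, and there is $C$ such that $\operatorname{dist}(z,\mathcal S')\le C\|z_I\|$ for all $z\in\mathcal S$.*

(ii) *Let $Z$ be a subspace of $\mathbb R^n$. For a positive diagonal matrix $D$, let $\Pi_D$ be the projection onto $Z$ that is orthogonal for the scalar product $u^tDv$. The Euclidean norm of $\Pi_D$ is bounded independently of $D$.*

Part (i) is elementary linear algebra. Part (ii) goes back to Dikin; see [9, 11, 16].

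We now fix some notation. Put
$$d^k:=x^{k+1}-x^k,\qquad w^k:=-X_k^{-1}d^k,\qquad z^k:=(x^k,\mu^k).$$
Since $\nu_k>0$, we have $\|w^k\|=\delta$. By (2.3),
$$x_i^{k+1}=(1-w_i^k)x_i^k,\qquad x_i^k\mu_i^{k+1}=\nu_kw_i^k,\qquad x_i^{k+1}\mu_i^{k+1}=\nu_kw_i^k(1-w_i^k).\tag{2.5}$$
In Propositions 2.1 to 2.3 the radius is used only through the following property, in which $\Lambda$ is a constant:
$$\inf_k\|w^k\|>0,\qquad|\log(1-w_i^k)|\le\Lambda\quad\text{for all }i,k.\tag{2.6}$$

The points $z^k$, $k\geq 1$, lie in the affine space
$$\mathcal L:=\{(x,\mu);\ Ax=b,\ \mu-\nabla f(x)\in\mathcal R(A^t)\}.$$
Its direction space is $\mathcal L_0=\{(d,\sigma);\ Ad=0,\ \sigma-Qd\in\mathcal R(A^t)\}$. We have
$$\sigma^td'=d^tQd'=(\sigma')^td\qquad\text{for }(d,\sigma),(d',\sigma')\in\mathcal L_0,\tag{2.7}$$
$$f(x)-f(x')=\tfrac12(\mu+\mu')^t(x-x')\qquad\text{for }(x,\mu),(x',\mu')\in\mathcal L.\tag{2.8}$$

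By (2.3) and (2.4),
$$f(x^k)-f(x^{k+1})=\nu_k\|w^k\|^2+\tfrac12(d^k)^tQd^k\ge\tfrac12\nu_k\|w^k\|^2>0.\tag{2.9}$$
Hence $f(x^k)$ decreases to a finite limit $f_\infty$, and $\nu_k\to0$. Define
$$\Delta_k:=f(x^k)-f_\infty>0,\qquad\xi_i^k:=x_i^k/\Delta_k.$$
We write $u_k\asymp v_k$ if $u_k/v_k$ eventually stays between two positive constants.

Part (i) of the next statement is essentially due to Tseng [12]. We include a short proof.

**PROPOSITION 2.1:** (i) *We have $\Delta_{k+1}=O(\nu_k)$ and $\nu_k=O(\Delta_k)$. There is $\theta\in(0,1)$ such that $\Delta_{k+1}\le\theta\Delta_k$ for all $k$.*

(ii) *The sequence $\{\mu^k\}$ is bounded, and $\inf_k\xi_i^k>0$ for each $i$.*

*Proof:* (i) For $(x,\mu)=z^{k+1}$, let $N:=\{i;\ x_i\le|\mu_i|\}$ and let $B$ be its complement. By (2.5), $x_N$ and $\mu_B$ are $O(\sqrt{\nu_k})$.

Consider the indices $k$ that give a fixed set $N$ occurring infinitely often. By Lemma 2.2 (i), the set $\{(x',\mu')\in\mathcal L;\ x'_N=0,\ \mu'_B=0\}$ contains a point $(x',\mu')$ at distance $O(\sqrt{\nu_k})$ from $z^{k+1}$. By (2.8), $f$ is constant on this set, and
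$$f(x)-f(x')=\mu_N^tx_N+\tfrac12(\mu'-\mu)_N^tx_N+\tfrac12\mu_B^t(x-x')_B=O(\nu_k).$$
The constant must be $f_\infty$, so $\Delta_{k+1}=O(\nu_k)$. By (2.9), $\nu_k=O(\Delta_k-\Delta_{k+1})$, and the other assertions follow.

(ii) We have $\mu^{k+1}-\nabla f(x^{k+1})\in\mathcal R(A^t)$ and $X_k^2\mu^{k+1}\in\mathcal N(A)$. Thus $\nabla f(x^{k+1})-\mu^{k+1}$ is the projection of $\nabla f(x^{k+1})$ onto $\mathcal R(A^t)$ for the weight $X_k^2$. By Lemma 2.2 (ii), $\{\mu^k\}$ is bounded.

It follows from (i), (2.5) and (2.6) that $|w_i^k|\le C\xi_i^{k+1}$ for some $C$. If $\xi_i^{k+1}\le(1-\theta)/C$, then $1-w_i^k\ge\theta$, whence $\xi_i^{k+1}\ge\xi_i^k$. So in all cases $\xi_i^{k+1}\ge\min(\xi_i^k,(1-\theta)/C)$. □

The first main ingredient is the following dichotomy.

**PROPOSITION 2.2:** *For each $j$, either $\{\xi_j^k\}$ is bounded, or $1/\xi_j^k=O(\rho^k)$ for some $\rho<1$.*

The idea is that if $x_j\gg\Delta$ decreases as fast as $\Delta$, then the variables of order $\Delta/x_j$ must keep their size, whereas the symmetry of $Q$ forces their product to decrease.

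*Proof:* Put $\eta_k:=\min(\xi_j^k,\Delta_k^{-1/4})$. We have $\xi_j^{k+1}\ge e^{-\Lambda}\xi_j^k$ and $\eta_{k+1}\ge e^{-\Lambda}\eta_k$. It suffices to find an integer $N$ such that
$$k\ge N,\ \eta_k\ge N\quad\Longrightarrow\quad\eta_{k+l}\ge2\eta_k\ \text{ for some }l\in\{1,\dots,N\}.\tag{2.10}$$
Indeed, if $\{\xi_j^k\}$ is unbounded then so is $\{\eta_k\}$, and repeated use of (2.10) gives geometric growth.

Suppose that no such $N$ exists. For every integer $q$ there is then $k_q\ge q$ such that $\eta_{k_q}\ge q$ and $\eta_k<2\eta_{k_q}$ for $k_q\le k\le k_q+q$. We shall extract subsequences in $q$ without changing notation.

*Step 1: choice of a window of fixed length.* Take $l_0$ with $\theta^{-l_0/4}\ge2$. For $k_q+l_0\le k\le k_q+q$ we have $\Delta_k^{-1/4}\ge2\eta_{k_q}>\eta_k$, so that $\eta_k=\xi_j^k$. Let $I_q$ be an interval of integers starting at $k_q+l_0$, whose length tends to infinity and is $o(\log q)$. Then
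$$\min_{k\in I_q}\xi_j^k\to\infty;\qquad x_j^k\le\Delta_k^{3/4}\ \text{ and }\ \xi_j^k<2\eta_{k_q}\quad\text{for }k\in I_q.\tag{2.11}$$

Put $\vartheta:=-\log\theta$, and fix $\varepsilon\in(0,1/8)$ with $10\varepsilon\Lambda\le\vartheta$. Let $D_i(k):=\log(x_i^k\xi_j^k)$.

We may assume that, for each $i$ and each integer $M$, the proportion of $k\in I_q$ with $|D_i(k)|\le M$ has a limit as $q\to\infty$. These limits are nondecreasing in $M$ and at most 1. Hence there are an integer $M\ge1$ and, by a diagonal argument, numbers $M_q\to\infty$ with the following property: for large $q$, the proportion of $k\in I_q$ such that
$$M<|D_i(k)|\le M_q\quad\text{for some }i$$
is at most $\varepsilon$. Call the other elements of $I_q$ *regular*.

Fix an integer $T\ge M/\varepsilon$. To each window $[l,l+T]\subset I_q$ attach the increment $\log(\xi_j^{l+T}/\xi_j^l)$, which is at least $-\Lambda T$. The sum of all the increments equals the sum of the last $T$ values of $\log\xi_j^k$ on $I_q$ minus the sum of the first $T$ values. By (2.11), it is at most $T(\log2+(l_0+T)\Lambda)$.

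For large $q$, the proportion of windows with a nonregular endpoint is at most $3\varepsilon$. If all the other windows had increments greater than $5\varepsilon\Lambda T$, the mean increment would be at least $(2-15\varepsilon)\varepsilon\Lambda T>0$. This is impossible for large $q$. So there is a window $[l,l+T]\subset I_q$, with $l=l(q)$, whose endpoints are regular and for which
$$\log(\xi_j^{l+T}/\xi_j^l)\le5\varepsilon\Lambda T.\tag{2.12}$$
With (2.6) and Proposition 2.1 (i), this gives
$$\log(\Delta_l/\Delta_{l+T})\le2\Lambda T,\qquad\log(x_j^l/x_j^{l+T})\ge\vartheta T/2.\tag{2.13}$$

*Step 2: isolation of two groups of variables.* In this step $O$, $o$ and $\asymp$ refer to $q\to\infty$, with $T$ fixed. Put
$$\Delta:=\Delta_l,\qquad\beta:=x_j^l,\qquad\beta':=\Delta/\beta.$$
By (2.11), $\beta'\to0$, $\beta^2=o(\Delta)$ and $\beta=o(\beta')$. By (2.13), $\nu_k\asymp\Delta$ for $l\le k<l+T$. We may assume that all the ratios $x_i^l/\beta$ and $x_i^l/\beta'$ converge in $[0,\infty]$. Define the disjoint sets
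$$R:=\{i;\ x_i^l\asymp\beta\},\qquad S:=\{i;\ x_i^l\asymp\beta'\}.$$
Note that $j\in R$.

For $i\in S$, both $D_i(l)$ and $D_i(l+T)$ are bounded. By regularity they lie in $[-M,M]$ for large $q$. Therefore, by (2.12),
$$\sum_{i\in S}\log(x_i^l/x_i^{l+T})\le n(2M+5\varepsilon\Lambda T)\le n(2+5\Lambda)\varepsilon T.\tag{2.14}$$

Assign the *size* $x_i^l$ to the coordinate $x_i$, and the size $\Delta/x_i^l$ to the coordinate $\mu_i$. By (2.5), for $l<k\le l+T$ each coordinate of $z^k$ is at most of the order of its size.

Let $s\in\{\beta,\beta'\}$. Since $s\to0$, Lemma 2.2 (i) gives two points of $\mathcal L$:

- a point $z'=z^k+O(s)$, whose coordinates of size $O(s)$ vanish;
- a point $z''=z^k+o(s)$, whose coordinates of size $o(s)$ vanish.

The vector $z''-z'\in\mathcal L_0$ is $O(s)$. It vanishes on the coordinates of size $o(s)$, and it equals $z^k+o(s)$ on those of size $\asymp s$. Denote it by $(u^k,\sigma^k)$ if $s=\beta$, and by $(v^k,\tau^k)$ if $s=\beta'$.

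A component $\sigma_i^k$ can be nonzero only if $x_i^l=O(\beta')$, and $v_i^{k'}$ only if $\beta'=O(x_i^l)$. So only the indices of $S$ contribute to $(\sigma^k)^tv^{k'}$. Similarly, only those of $R$ contribute to $(\tau^{k'})^tu^k$, and none contributes to $(\tau^k)^tv^{k'}$. By (2.7), for $l<k,k'\le l+T$,
$$(u^k)^tQv^{k'}=(\mu_S^k)^tx_S^{k'}+o(\Delta)=(\mu_R^{k'})^tx_R^k+o(\Delta),\tag{2.15}$$
$$(v^k)^tQv^{k'}=0,\qquad(u^k)^tQu^{k'}=O(\beta^2)=o(\Delta).\tag{2.16}$$

Put $B_k:=(u^k)^tQv^k$. For $l<k<l+T$, let $u:=u^k-u^{k+1}$, $v:=v^k-v^{k+1}$ and $W:=\|w_R^k\|^2+\|w_S^k\|^2$. By (2.15) and (2.5),
$$B_k-B_{k+1}=u^tQv^{k+1}+(u^{k+1})^tQv+u^tQv=\nu_kW+u^tQv+o(\Delta).$$
Up to $o(1)$, the vector $X_k^{-1}(u+v)$ equals $w^k$ on $R\cup S$ and zero elsewhere. Applying (2.4) to $u+v$ and using (2.16), we get $2u^tQv\ge-\nu_kW-o(\Delta)$. Hence
$$B_k-B_{k+1}\ge\tfrac12\nu_k(w_j^k)^2-o(\Delta).\tag{2.17}$$
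Also, for $l\le k<l+T$, (2.15) and the inequality $w(1-w)\le-\log(1-w)$ give
$$B_{k+1}=\nu_k\sum_{i\in S}w_i^k(1-w_i^k)+o(\Delta)\le\nu_k\sum_{i\in S}\log(x_i^k/x_i^{k+1})+o(\Delta).\tag{2.18}$$

*Step 3: the contradiction.* The positive constants $C_1,C_2,C_3,c_1$ below do not depend on $q$, $\varepsilon$ or $T$.

The equality in (2.18) gives $B_{l+T}\ge-C_1\nu_{l+T-1}-o(\Delta)$. For $l\le k\le l+T-2$, we sum (2.17) from $k+1$ to $l+T-1$ and use (2.18). This yields
$$\sum_{i\in S}\log\frac{x_i^k}{x_i^{k+1}}\ge\frac{\nu_{k+1}}{2\nu_k}(w_j^{k+1})^2-C_1\frac{\nu_{l+T-1}}{\nu_k}-o(1).$$
By Proposition 2.1, $\nu_{l+T-1}/\nu_k$ is at most a constant times $\theta^{\,l+T-2-k}$. For $k=l+T-1$ the left-hand side is at least $-n\Lambda$. Summing over the window, we obtain
$$\sum_{i\in S}\log\frac{x_i^l}{x_i^{l+T}}\ge\sum_{k=l}^{l+T-2}\frac{\nu_{k+1}}{2\nu_k}(w_j^{k+1})^2-C_2-o(1).\tag{2.19}$$

Let $\alpha:=\vartheta/(4\Lambda)$. By (2.6) and the second inequality of (2.13), at least $\alpha T$ steps of the window satisfy $\log(x_j^k/x_j^{k+1})\ge\vartheta/4$, that is, $w_j^k\ge1-e^{-\vartheta/4}$. By the first inequality of (2.13), at most $\alpha T/2$ indices $k\in[l,l+T-2]$ satisfy $\log(\Delta_k/\Delta_{k+2})>8\Lambda/\alpha$. Moreover $\nu_{k+1}/\nu_k$ is at least a constant times $\Delta_{k+2}/\Delta_k$.

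So at least $\alpha T/2-1$ terms of the sum on the right of (2.19) exceed a fixed positive constant. For large $q$, the right-hand side of (2.19) is thus at least $c_1T-C_3$. Comparing with (2.14) and using $T\ge1/\varepsilon$, we find
$$c_1\le\big(n(2+5\Lambda)+C_3\big)\varepsilon.$$
This is false if $\varepsilon$ has been chosen small enough. □

Let $J$ be the set of indices $j$ for which $\{\xi_j^k\}$ is bounded, let $K$ be its complement, and let $m:=\operatorname{card}J$. Fix $\rho\in[\theta,1)$ such that $\Delta_k/x_i^k=O(\rho^k)$ for all $i\in K$. By (2.5),
$$x_J^k=O(\rho^k),\qquad\mu_K^k=O(\rho^k).$$
By Lemma 2.2 (i), the affine space
$$\mathcal M:=\{(x,\mu)\in\mathcal L;\ x_J=0,\ \mu_K=0\}$$
is nonempty, and $\operatorname{dist}(z^k,\mathcal M)=O(\rho^k)$.

Let $\mathcal M_0$ be the direction space of $\mathcal M$, and let $Z:=\{d;\ (d,\sigma)\in\mathcal M_0\text{ for some }\sigma\}$. By (2.7), $d^tQd=0$ for $d\in Z$. Let $h^k$ be the projection of $d^k$ onto $Z$ for $\langle\cdot,\cdot\rangle_k$, and put
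$$r_k:=\|h^k\|_k\le\|w^k\|,\qquad\Gamma_k:=(\mu_J^k)^tx_J^k.$$
The next statement describes the coupling between $x_J$ and the motion along $Z$.

**PROPOSITION 2.3:** (i) *We have $d^k=h^k+O(\rho^k)$. For all $(d,\sigma)\in\mathcal M_0$,*
$$\nu_k\langle h^k,d\rangle_k=\nu_k\langle d^k,d\rangle_k=-\sigma_J^tx_J^{k+1}.\tag{2.20}$$

(ii) *Assume that $J\ne\emptyset$. Then $\nu_k\asymp\Delta_k\asymp\Delta_{k+1}\asymp\Gamma_k\asymp x_j^k$ for $j\in J$. Moreover, there are vectors $\pi^k\in\mathbb R^J$ such that $\|\pi^k\|=O(\|h^k\|)$ and*
$$\Gamma_k/\nu_k=e^tw_J^k+e^t\pi^k+O(\rho^k),\qquad\Gamma_{k+1}/\nu_k=e^tw_J^k-\|w_J^k\|^2,\tag{2.21}$$
$$(e-w_J^k)^t\pi^k=r_k^2,\qquad\|\pi^k\|^2\le r_k^2+O(\rho^k).\tag{2.22}$$

*Proof:* (i) We have $\operatorname{dist}(d^k,Z)=O(\rho^k)$, so the first assertion follows from Lemma 2.2 (ii). Take $(x',\mu')\in\mathcal M$. Since $(\mu')^td=0$, relations (2.3) and (2.7) give
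$$-\nu_k\langle d^k,d\rangle_k=(\mu^{k+1}-\mu')^td=\sigma^t(x^{k+1}-x')=\sigma_J^tx_J^{k+1}.$$

(ii) For $j\in J$, Proposition 2.1 (ii) gives $x_j^k\asymp\Delta_k$. Hence $\Delta_{k+1}\asymp\Delta_k$ by (2.6), and $\nu_k\asymp\Delta_k$ by Proposition 2.1 (i).

Let $U:=\{d_J;\ d\in\mathcal N(A)\}$. Fix a linear map $E:U\to\mathcal N(A)$ with $(Eu)_J=u$. Since $x_J^k=(x^k-x')_J$, all the vectors $x_J^k$ lie in $U$. With $Y_k:=\operatorname{diag}(x_J^k)$, the space $U_k:=Y_k^{-1}U$ therefore contains $e$ and $e-w_J^k$. Define $\pi^k\in U_k$ by
$$\nu_k\,y^t\pi^k=-(EY_ky)^tQh^k\qquad\text{for all }y\in U_k.\tag{2.23}$$
As $\|Y_k\|=O(\nu_k)$, we have $\|\pi^k\|=O(\|h^k\|)=O(1)$.

Choose $\sigma$ with $(h^k,\sigma)\in\mathcal M_0$. For $y=e-w_J^k$, the right-hand side of (2.23) is $-\sigma_J^tx_J^{k+1}$, which equals $\nu_kr_k^2$ by (2.20). This is the first relation of (2.22).

Next let $d:=EY_k\pi^k+h^k$. Since $EY_k\pi^k=O(\Delta_k)$ and $h_J^k=0$, we have
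$$d^tQd=-2\nu_k\|\pi^k\|^2+O(\Delta_k^2),\qquad\|d\|_k^2=\|\pi^k\|^2+r_k^2+O(\rho^k).$$
So (2.4) gives the second relation of (2.22).

The second relation of (2.21) follows from (2.5). For the first, let $u:=Ex_J^k=O(\Delta_k)$. By (i) and (2.23),
$$(\mu^{k+1}-\mu^k)^tu=u^tQd^k=-\nu_ke^t\pi^k+O(\Delta_k\rho^k).$$
By (2.5) and the bound on $\mu_K^k$, the left-hand side equals $\nu_ke^tw_J^k-\Gamma_k+O(\Delta_k\rho^k)$. This proves (2.21).

It remains to estimate $\Gamma_k$. Since $\{\mu^k\}$ is bounded, $\Gamma_k=O(\Delta_k)$. By (2.22),
$$e^t\pi^k=r_k^2+(w_J^k)^t\pi^k\ge-\tfrac12\|w_J^k\|^2-O(\rho^k).$$
So (2.21) gives $\Gamma_k-\Gamma_{k+1}\ge\nu_k\big(\frac12\|w_J^k\|^2-O(\rho^k)\big)$. By summation,
$$\Gamma_k\ge\tfrac12\sum_{l\ge k}\nu_l\|w_J^l\|^2-O(\Delta_k\rho^k).$$
Fix $j\in J$. As $x_j^k\asymp\Delta_k$, there is $T$ such that $x_j^{k+T}\le x_j^k/2$ for all $k$. Some $l\in[k,k+T)$ then has $w_j^l\ge1-2^{-1/T}$, and $\nu_l\asymp\Delta_k$. Hence $\Gamma_k\asymp\Delta_k$. □

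The second main ingredient is an inequality between means. For $w\in\mathbb R^m$ with all components less than 1, put
$$a:=\frac{e^tw}{m},\qquad\omega:=w-ae,\qquad\gamma:=\prod_{j=1}^m(1-w_j)^{1/m}.\tag{2.24}$$

**LEMMA 2.3:** *Let $\|w\|\le\delta<1$ and $a>0$.*

(i) *If $\delta<\delta_*$, there is $\kappa<3/4$, depending only on $\delta$, such that*
$$ma(1-a-\gamma)\le\kappa\|\omega\|^2.\tag{2.25}$$

(ii) *If $w$ has a nonpositive component, then $ma(1-a-\gamma)<\|\omega\|^2$.*

*Proof:* If $\omega=0$, then (i) is trivial and the hypothesis of (ii) fails. So let $\omega\ne0$, and put $p:=m-1\ge1$.

We first reduce to a vector with two distinct components, by a classical interpolation argument. Let
$$u:=a+\|\omega\|\sqrt{p/m},\qquad v:=a-\|\omega\|/\sqrt{mp}.$$
The vector $(u,v,\dots,v)$ has the same sum and the same norm as $w$. Thus
$$u+pv=ma,\qquad u^2+pv^2\le\delta^2,\qquad\|\omega\|^2=\frac pm(u-v)^2.$$
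By the Cauchy–Schwarz inequality, $w_j\le u$ for all $j$.

Let $P$ be the polynomial of degree at most two that interpolates $\log(1-s)$ at $u$, and to first order at $v$. The third derivative of $\log(1-s)$ is negative, so $\log(1-s)\ge P(s)$ for $s\le u$. Since $\sum_jP(w_j)=P(u)+pP(v)$, we obtain
$$\gamma\ge\beta^2y^{2/m},\qquad\text{where }\alpha:=\sqrt{1-u},\quad\beta:=\sqrt{1-v},\quad y:=\alpha/\beta\in(0,1).$$

We claim that $y^{2/m}\ge y(p+y)/(1+py)$. The logarithm of the quotient of the two sides vanishes at $y=1$, and its derivative is
$$(m-2)\Big[\frac{m}{(1+py)(p+y)}-\frac1{my}\Big].$$
This is nonpositive, because $(1+py)(p+y)=m^2y+p(1-y)^2$. The claim follows.

Since $1-a=\beta^2(p+y^2)/m$ and $u-v=\beta^2(1-y^2)$, we deduce that
$$1-a-\gamma\le\frac{\beta^2p(1-y)^2(1+y)}{m(1+py)}=\frac{\|\omega\|^2}{H},\qquad H:=(\alpha+\beta)(\beta+p\alpha).\tag{2.26}$$
Expanding $H=m-v-pu+m\alpha\beta$, we find that for every $\kappa$
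$$\kappa H-ma=\frac m2\big[\kappa(\alpha+\beta)^2-(u+v)\big]+\Big(\frac m2-1\Big)(1-\kappa)(u-v).\tag{2.27}$$
The last term is nonnegative if $\kappa\le1$.

(i) Let $\kappa$ be the maximum of $(u+v)/(\alpha+\beta)^2$ on the disc $u^2+v^2\le\delta^2$. By (2.26) and (2.27), it suffices to show that $\kappa<3/4$. With $s:=(u+v)/2$, this amounts to $7s-3<3\alpha\beta$ on the disc.

Since $\delta^2<18/25$, we have $s<3/5$ and
$$\alpha^2\beta^2=1-2s+2s^2-\tfrac12(u^2+v^2)>\tfrac{16}{25}-2s+2s^2.$$
The desired inequality is clear if $s<3/7$. Otherwise it follows from
$$9\alpha^2\beta^2-(7s-3)^2>\big(\tfrac35-s\big)\big(31s-\tfrac{27}5\big)>0.$$

(ii) By (2.26), and by (2.27) with $\kappa=1$, it suffices to show that $u+v-1<\alpha\beta$. This is clear if $u+v\le1$. That case includes $m=2$, where $v=\min_jw_j\le0$.

Otherwise $m\ge3$, $v>0$ and $u^2+2v^2<1$. Then
$$(u^2+uv+v^2)^2\le(u+v)^2(u^2+2v^2)<(u+v)^2.$$
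So $u^2+uv+v^2<u+v$, which is equivalent to $(u+v-1)^2<\alpha^2\beta^2$. □

*Proof of Theorem 2.1* (i) *and* (ii): Every limit point $\bar x$ satisfies (2.2). Indeed, if $d\in\mathcal N(A)$ and $d_{I(\bar x)}=0$, then $\nu_k\|d\|_k^2\to0$ along the corresponding subsequence, and we pass to the limit in (2.4).

Suppose first that $J=\emptyset$. Then $h^k=0$ by (2.20), so $d^k=O(\rho^k)$. Hence $x^k$ converges to some $\bar x$, and $\mu^k\to0$. Any multiplier $\mu'$ at $\bar x$ lies in $\mathcal R(A^t)$, so $(\mu')^tx^0=(\mu')^t\bar x=0$ and $\mu'=0$. Both assertions hold in this case.

From now on $J\ne\emptyset$. For large $k$, define the local potential
$$\psi_k:=\log\Gamma_k-\frac1m\sum_{j\in J}\log x_j^k.$$
It is bounded, by Proposition 2.3 (ii). Let $a_k,\omega^k,\gamma_k$ be given by (2.24) for $w=w_J^k$. By (2.21),
$$ma_k(1-a_k)-\|\omega^k\|^2=\Gamma_{k+1}/\nu_k\asymp1.\tag{2.28}$$
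In particular, $a_k$ is positive and bounded away from zero for large $k$.

We have $\psi_k-\psi_{k+1}=-\log\big(\Gamma_{k+1}/(\gamma_k\Gamma_k)\big)$. From $-\log s\ge1-s$ and (2.21), we get
$$\psi_k-\psi_{k+1}\ge\frac{\nu_k}{\gamma_k\Gamma_k}\Big[\|\omega^k\|^2-ma_k(1-a_k-\gamma_k)+\gamma_ke^t\pi^k-O(\rho^k)\Big].\tag{2.29}$$
The factor in front of the bracket is $\asymp1$.

(i) *Step 1: a summability property.* Take $\kappa<3/4$ from Lemma 2.3 (i), and choose $s\in(0,1)$ with $1/(4s)<1-\kappa$. By (2.22),
$$(1-a_k)e^t\pi^k=r_k^2+(\omega^k)^t\pi^k\ge(1-s)r_k^2-\frac{\|\omega^k\|^2}{4s}-O(\rho^k).$$
Moreover $e^{-2\Lambda}\le\gamma_k/(1-a_k)\le1$. So the bracket in (2.29) is at least
$$\Big(1-\kappa-\frac1{4s}\Big)\|\omega^k\|^2+e^{-2\Lambda}(1-s)r_k^2-O(\rho^k).$$
As $\{\psi_k\}$ is bounded, we conclude that
$$\sum_k\big(\|\omega^k\|^2+r_k^2\big)<\infty.\tag{2.30}$$
In particular $h^k\to0$, and hence $d^k\to0$.

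*Step 2: the limit points.* Let $t_k:=\nu_ka_k(1-a_k)\asymp\Delta_k$. By (2.5) and (2.30), $x_j^{k+1}\mu_j^{k+1}/t_k\to1$ for $j\in J$. Also $x_j^{k+1}/t_k\asymp1$.

Let $(\bar x,\bar\mu)$ be the limit of a subsequence of $\{z^{k+1}\}$. It lies in $\mathcal M$, and along this subsequence
$$\bar\mu_j>0,\qquad x_j^{k+1}/t_k\to1/\bar\mu_j\qquad(j\in J).\tag{2.31}$$
Hence (2.1) holds.

Let $(d,\sigma)\in\mathcal M_0$ with $d_{I(\bar x)}=0$. Then $\|d\|_k$ is bounded along the subsequence. Dividing (2.20) by $t_k$ and using $r_k\to0$, we get
$$\sum_{j\in J}\sigma_j/\bar\mu_j=0.$$
Now let $(\hat x,\hat\mu)$ be another limit point with $I(\hat x)=I(\bar x)$. The last relation applies, at both points, to $(d,\sigma)=(\hat x-\bar x,\hat\mu-\bar\mu)$. By subtraction, $\sum_{j\in J}\sigma_j^2/(\bar\mu_j\hat\mu_j)=0$. We have shown that
$$I(\hat x)=I(\bar x)\quad\Longrightarrow\quad\hat\mu=\bar\mu.\tag{2.32}$$

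*Step 3: convergence.* Suppose that $\{x^k\}$ does not converge. Let $\bar x$ be a limit point whose support $B$ has maximal cardinality. Choose $\varepsilon>0$ such that $\bar x_i\ge2\varepsilon$ for $i\in B$, and $\|x^k-\bar x\|\ge\varepsilon$ for infinitely many $k$. There are indices $k_q<l_q$, tending to infinity, such that
$$x^{k_q}\to\bar x,\qquad\|x^k-\bar x\|<\varepsilon\ \text{ for }k_q\le k<l_q,\qquad\|x^{l_q}-\bar x\|\ge\varepsilon.$$
We may assume that $z^{k_q}\to(\bar x,\bar\mu)$ and $z^{l_q}\to(\hat x,\hat\mu)$.

Since $d^k\to0$, the vector $d:=\hat x-\bar x$ has norm $\varepsilon$. The support of $\hat x$ contains $B$, hence equals $B$. By (2.32), $(d,0)\in\mathcal M_0$. So (2.20) gives $\sum_{i\in B}d_iw_i^k/x_i^k=0$ for all $k$, and therefore
$$\sum_{i\in B}d_i\Big(\frac1{x_i^{k+1}}-\frac1{x_i^k}\Big)=\sum_{i\in B}\frac{d_i(w_i^k)^2}{x_i^k(1-w_i^k)}.$$

For $k_q\le k<l_q$ and $i\in B$ we have $x_i^k\ge\varepsilon$, so that $|w_i^k|\le r_k+O(\rho^k)$ by Proposition 2.3 (i). We sum the last identity over these $k$ and let $q\to\infty$. By (2.30), the right-hand side tends to zero. Thus
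$$0=\sum_{i\in B}d_i\Big(\frac1{\hat x_i}-\frac1{\bar x_i}\Big)=-\sum_{i\in B}\frac{d_i^2}{\bar x_i\hat x_i},$$
which contradicts $\|d\|=\varepsilon$. Hence $x^k\to\bar x$. The bounded sequence $\{\mu^k\}$ converges to $\bar\mu$ by (2.32).

*Step 4: the analytic center.* Let $\mu'$ be any multiplier at $\bar x$. Since $\mu'-\bar\mu\in\mathcal R(A^t)$ and $(\mu'-\bar\mu)^t\bar x=0$, we have
$$(\mu')^tx^{k+1}=\bar\mu_J^tx_J^{k+1}=O(\Delta_{k+1}).$$
As $\mu'\ge0$ and $\xi_i^k\to\infty$ for $i\in K$, this forces $\mu'_K=0$. Dividing by $t_k$ and using (2.31), we get $\sum_{j\in J}\mu'_j/\bar\mu_j=m$. By the arithmetic-geometric mean inequality, $\prod_{j\in J}\mu'_j\le\prod_{j\in J}\bar\mu_j$, with equality only if $\mu'=\bar\mu$.

(ii) Convergence under (H1) is [1, Theorem 2.1 (iii)]. Let $x^k\to\bar x$. By Proposition 2.3, $h^k\to0$ and $\pi^k\to0$.

Suppose that $w_J^k$ has a nonpositive component for all large $k$. By (2.28), $w_J^k$ then stays in a compact set on which Lemma 2.3 (ii) applies. The bracket in (2.29) eventually exceeds a positive constant, so $\psi_k\to-\infty$. This contradicts the boundedness of $\{\psi_k\}$.

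Thus $w_J^k>0$, that is, $\mu_J^{k+1}>0$, for infinitely many $k$. Let $\bar\mu$ be a limit point of these dual estimates. Then $(\bar x,\bar\mu)\in\mathcal M$ and $\bar\mu\ge0$, so (2.1) holds. □

*Remark 2.1:* The boundedness of $F$ has been used only through that of $\{x^k\}$.

*Remark 2.2:* Suppose that $Q$ is positive or negative semidefinite on $\mathcal N(A)$. For $(d,\sigma)\in\mathcal M_0$, the equality $d^tQd=0$ then implies $\sigma\in\mathcal R(A^t)$. So the right-hand side of (2.20) vanishes and $h^k=0$. We recover the R-linear convergence of the iterates for every $\delta<1$ (compare [6, 7]). By Theorem 2.1 (ii), the limit is stationary without (H2), in the concave case as well.

## 3. THE EXTENDED ALGORITHM

In practice one adjusts $\nu_k$ until the step is acceptable, so the radius varies. Following [1, section 3], we allow this, including radii larger than one. The additional linesearch considered in [1] is not covered here.

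**Algorithm 2**

0) Take $x^0\in\mathring F$, $0<\underline\delta\le\delta<1$ and $\tau\in(0,1)$; $k\leftarrow0$.

1) Let $x^{k+1}$ be a global solution of (SP) for a radius $\delta_k\ge\underline\delta$ such that
$$\delta_k\le\delta\qquad\text{or}\qquad x^{k+1}\ge(1-\tau)x^k.\tag{3.1}$$
Define $\nu_k$ and $\mu^{k+1}$ as before.

2) If $\nu_k=0$, stop. Otherwise $k\leftarrow k+1$ and return to 1).

The second condition in (3.1) means that the step covers at most the fraction $\tau$ of the way to the boundary.

**THEOREM 3.1:** *Let $\delta<\delta_*$.*

(i) *If $\tau<3/5$, every infinite sequence generated by Algorithm 2 satisfies the conclusions of Theorem 2.1* (i).

(ii) *If $\tau>3/5$, there is a quadratic problem on a three-dimensional box on which Algorithm 2 can generate a sequence with two limit points.*

*Proof:* Part (ii) is proved in section 4. For (i), we first check that $\{\delta_k\}$ is bounded, as in [1, Remark 3.2]. Along any subsequence with $x^k\to\bar x$, we have $f(\bar x)<f(x^{k+1})$ by (2.9). So $\bar x$ lies outside the trust region, and
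$$\delta_k^2<\|\bar x-x^k\|_k^2\to\operatorname{card}I(\bar x).$$
Together with (3.1), this gives (2.6). Hence Propositions 2.1 to 2.3 hold.

The only other property of the step used in the proof of Theorem 2.1 (i) is (2.25) for $w=w_J^k$, with a fixed $\kappa<3/4$. If $\delta_k\le\delta$, it is given by Lemma 2.3.

Otherwise all the components of $w$ are at most $\tau$. We use the inequality of Cartwright and Field [2]: for positive numbers $y_1,\dots,y_m$ with arithmetic mean $\bar y$,
$$\bar y-\prod_jy_j^{1/m}\le\frac1{2m\min_jy_j}\sum_j(y_j-\bar y)^2.$$
With $y_j=1-w_j$ and $0<a\le\tau$, it gives
$$ma(1-a-\gamma)\le\frac{\tau}{2(1-\tau)}\|\omega\|^2.$$
The constant is less than $3/4$ when $\tau<3/5$. □

*Remark 3.1:* For a linear cost we have $\pi^k=0$, so $\kappa<1$ is enough in (2.29). This leads to the constant $2/3$ of [15]. The passage from $2/3$ to $3/5$ is caused by the coupling term $e^t\pi^k$.

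## 4. A PROBLEM ON WHICH THE ITERATES OSCILLATE

Symmetric two-step oscillations were used for linear programs in [4, 5]. Here we couple such an oscillation with a third variable, whose amplitude does not tend to zero. For a parameter $\varepsilon>0$, consider
$$\min\ x_1(1+\varepsilon y)+x_2(1-\varepsilon y);\qquad0\le x_1,x_2\le1;\quad-1\le y\le1.\tag{4.1}$$
This problem has the form (P) in the six variables $x_1,x_2,1-x_1,1-x_2,1+y,1-y$, and (H2) holds at every feasible point. The problem and the algorithm are invariant under the symmetry
$$\Sigma:(x_1,x_2,y)\mapsto(x_2,x_1,-y).$$

*Proof of Theorem 2.1* (iii):

*Step 1: the parameters.* Write $D:=\alpha^2+\alpha\beta+\beta^2-1$, and let
$$\mathcal P:=\Big\{(\alpha,\beta);\ 0<\alpha<\beta<1,\ \ 0<D<\frac{\alpha^2\beta^2}{\alpha^2+\beta^2}\Big\}.$$
On $\mathcal P$ define
$$\delta(\alpha,\beta)^2:=(1-\alpha^2)^2+(1-\beta^2)^2+(\beta-\alpha)^2D.\tag{4.2}$$
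In terms of $s:=\alpha/\beta\in(0,1)$, the set $\mathcal P$ is described by
$$\frac1{1+s+s^2}<\beta^2<\frac1{1+s+s^4/(1+s^2)},$$
so it is connected.

As $s\to0$, we have $\delta(\alpha,\beta)\to1$. As $s\to1$ with $\beta^2$ approaching its upper bound, $\alpha^2$ and $\beta^2$ tend to $2/5$, and $\delta(\alpha,\beta)\to\delta_*$. So each $\delta\in(\delta_*,1)$ equals $\delta(\alpha,\beta)$ for some $(\alpha,\beta)\in\mathcal P$.

In what follows, $(\alpha,\beta)$ is any point of $\mathcal P$ with $\delta:=\delta(\alpha,\beta)<1$. Let $\chi(y):=(1+y)^{-2}+(1-y)^{-2}$. Define $\bar y\in(0,1)$, $\nu>0$ and $\varepsilon>0$ successively by
$$4\bar y^2\chi(\bar y)=(\beta-\alpha)^2D,\qquad\nu\Big(\frac{1-\alpha^2}\beta+\frac{1-\beta^2}\alpha\Big)=2,\qquad\varepsilon=\frac{\nu(\beta-\alpha)D}{2\alpha\beta\bar y}.\tag{4.3}$$

*Step 2: a fixed point of the rescaled iteration.* Write the current point as $(x_1,x_2,y)=(t\zeta,t/\zeta,y)$, and the next one as $((1-w_1)x_1,(1-w_2)x_2,y')$. After multiplication of the cost by $\sqrt{\alpha\beta}/t$, the subproblem in $(w_1,w_2,y')$ is
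$$\begin{gathered}\min\ \sqrt{\alpha\beta}\,\big[\zeta(1-w_1)(1+\varepsilon y')+\zeta^{-1}(1-w_2)(1-\varepsilon y')\big];\\ \sum_{j=1}^2\Big(1+\frac{x_j^2}{(1-x_j)^2}\Big)w_j^2+\chi(y)(y'-y)^2\le\delta^2.\end{gathered}\tag{4.4}$$
Its data are smooth in $(t,\zeta,y)$ on a full neighborhood of $\bar P:=(0,\sqrt{\beta/\alpha},-\bar y)$.

At $\bar P$, consider the point
$$(w_1,w_2,y')=(1-\alpha^2,\ 1-\beta^2,\ \bar y).\tag{4.5}$$
The constraint is active there, by (4.2) and (4.3). Form the Lagrangian with the coefficient $\nu/2$ on the constraint. Its stationarity equations at (4.5) are
$$\beta(1+\varepsilon\bar y)=\nu(1-\alpha^2),\qquad\alpha(1-\varepsilon\bar y)=\nu(1-\beta^2),\qquad\varepsilon\alpha\beta(\beta-\alpha)=2\nu\bar y\chi(\bar y).$$
They follow from (4.3) and the identity
$$\frac{1-\alpha^2}{\beta}-\frac{1-\beta^2}{\alpha}=\frac{(\beta-\alpha)D}{\alpha\beta}.$$

The Hessian of the Lagrangian is
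$$\begin{pmatrix}\nu&0&-\varepsilon\beta\\0&\nu&\varepsilon\alpha\\-\varepsilon\beta&\varepsilon\alpha&\nu\chi(\bar y)\end{pmatrix}.$$
It is positive definite, because (4.3) and the definition of $\mathcal P$ give
$$\frac{\varepsilon^2(\alpha^2+\beta^2)}{\nu^2\chi(\bar y)}=\frac{D(\alpha^2+\beta^2)}{\alpha^2\beta^2}<1.$$

The gradient of the constraint is nonzero. So the implicit function theorem applies to the stationarity equations together with the active constraint. For $(t,\zeta,y)$ near $\bar P$, it gives a smooth solution with a positive multiplier and a positive definite Hessian of the Lagrangian. This solution is the unique global solution of (4.4).

One step of the algorithm followed by $\Sigma$ therefore defines a smooth map near $\bar P$:
$$\Phi(t,\zeta,y)=\Big(t\sqrt{(1-w_1)(1-w_2)},\ \ \zeta^{-1}\sqrt{\frac{1-w_2}{1-w_1}},\ \ -y'\Big).$$
By (4.5), $\Phi(\bar P)=\bar P$.

*Step 3: an orbit with $t>0$.* The first row of $G:=\Phi'(\bar P)$ is $(\alpha\beta,0,0)$. So $(1,0,0)$ is a left eigenvector of $G$ for the eigenvalue $\alpha\beta\in(0,1)$.

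Let $E_s$ and $E_u$ be the spectral subspaces of $G$ for the eigenvalues of modulus $<1$ and $\ge1$ respectively. Let $\Pi_s,\Pi_u$ be the associated projections and $G_s,G_u$ the restrictions of $G$. The first coordinate vanishes on $E_u$. Hence some $v\in E_s$ has first coordinate 1.

We now use the standard construction of the stable manifold. Write $\Phi(\bar P+p)=\bar P+Gp+N(p)$, where $N(p)=O(\|p\|^2)$ and $N'(p)=O(\|p\|)$. Fix $\varrho<1$ larger than the spectral radius of $G_s$. For small $\eta>0$, consider the equations
$$p_k=\eta G_s^kv+\sum_{l<k}G_s^{k-1-l}\Pi_sN(p_l)-\sum_{l\ge k}G_u^{k-1-l}\Pi_uN(p_l),\qquad k\ge0.$$
Their right-hand side is a contraction on a ball of radius $O(\eta)$ for the norm $\sup_k\varrho^{-k}\|p_k\|$. Its fixed point satisfies
$$\bar P+p_{k+1}=\Phi(\bar P+p_k),\qquad p_k\to0,\qquad p_0=\eta v+O(\eta^2).$$

For small $\eta$ the initial value of $t$ is positive, and so are all the later ones. The orbit thus represents interior points of the box, which converge to $(0,0,-\bar y)$. Applying $\Sigma$ to the points of odd index, we obtain a sequence generated by Algorithm 1. Its even terms tend to $(0,0,-\bar y)$ and its odd terms tend to $(0,0,\bar y)$. □

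*Proof of Theorem 3.1* (ii): Consider the relative steps $w_i^k$ along the sequence just constructed.

- Those of $x_1$ and $x_2$ have the limit values $1-\alpha^2$ and $1-\beta^2$.
- Those of $1-x_1$ and $1-x_2$ tend to zero.
- Those of $1\pm y$ have limit values of modulus at most $(\beta-\alpha)\sqrt D$, by (4.3).

Given $\tau>3/5$, choose $(\alpha,\beta)\in\mathcal P$ so close to $(\sqrt{2/5},\sqrt{2/5})$ that all these numbers are less than $\tau$ and $\underline\delta\le\delta(\alpha,\beta)<1$. After finitely many terms are discarded, every step satisfies $x^{k+1}\ge(1-\tau)x^k$. The sequence is then generated by Algorithm 2 with $\delta_k=\delta(\alpha,\beta)$. □

*Remark 4.1:* The starting points above are specially chosen. We do not claim that the oscillation persists when they are perturbed.
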